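# A Time-Reversal Law for the AoI in Multi-Source Tandems of Preemptive or Blocking Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a status update system in which several sources share $n$ bufferless servers in tandem, with independent exponential service times of arbitrary rates. Either all servers preempt or all servers block. The traffic is any stationary process independent of the service times, so the sources may be periodic, bursty, or mutually dependent. We prove that exchanging the two policies amounts, up to a bounded error, to reversing the traffic in time. The age of information (AoI) of each source under preemption is stochastically no larger than its AoI under blocking with the reversed traffic. The two averages differ by at most $9\sigma$, where $\sigma$ is the standard deviation of the total service time, and this order is optimal. Thus preemption is at least as good as blocking, in distribution, for all reversible traffic, including independent renewal sources. Blocking can win by an arbitrarily large factor if the sources are independent but not reversible, or if one server is hyperexponential. For the average peak AoI and exponential servers, independence of the sources suffices, even when the servers form a tree.

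## I. Introduction

A monitor is useful only while its information is recent. The age of information (AoI) [2] quantifies this as $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the newest update of a given source that is available at time $t$. An update often passes through several stages, such as transmission and computation, which it shares with other sources. A bufferless stage that receives a packet while busy must either preempt the old packet or block the new one.

For Poisson sources, stochastic hybrid systems give the moments and the moment generating function (MGF) of the AoI in many models [3], [4]. Recursions for the peak AoI of a single Poisson source in a bufferless tandem appear in [5]. Non-Poisson traffic has been studied at a single server, for one source in [7] and for several sources in [8], [9].

For one source and exponential servers, preemption is optimal whatever the arrivals are [6]. That sample-path argument does not extend to several sources, because a preempting packet may destroy another source's update. With Poisson sources the source indices are i.i.d., so the policy does not affect which source tends to win a collision. With other traffic it does.

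Our starting point is the work of Moltafet, Leinonen, and Codreanu [1]. They computed the MGF under both policies for Poisson sources, one transmitter server, and one sink server. They observed numerically that preemption seems to win for all parameter values. We ask what lies behind this observation and how far it extends, and we find that the answer is time reversibility of the traffic. To our knowledge, this is the first comparison of the two policies that allows several sources with general stationary traffic. We also estimate the average AoI for such traffic up to universal constants.

Our method uses coalescing random walks, which were applied to the throughput of loss tandems in [10]. The duality between forward and backward paths goes back to Arratia [11]. Lemma 1 below is the version for our model of the Pfaffian formula in [12]–[14], and the term "wall" is taken from [14]. For one server and one renewal source, our lower bound for blocking is an equality found in [7].

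## II. System Model

The *traffic* $A=\{(a_j,c_j)\}_{j\in\mathbb Z}$ lists the generation times $\cdots<a_0\le0<a_1<\cdots$ and the source indices $c_j$. It is a stationary marked point process of finite intensity. The source of interest is source 1, which almost surely generates infinitely many packets.

The *reversed traffic* is $A^*=\{(-a_j,c_j)\}$. We call $A$ *reversible* if $A^*$ has the same law as $A$. Stationary renewal sources, periodic sources with a uniform phase, and Poisson sources modulated by a reversible Markov chain are reversible. So is any superposition of independent reversible sources.

Packets visit the bufferless servers $1,\dots,n$ in order and then reach the sink. Service times at server $m$ are exponential with rate $\mu_m$, independent of each other and of $A$. The model of [1] is the case $n=2$ with Poisson sources. Let $T$ and $T'$ be independent copies of the sum of one service time from each server, and put
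$$d=\mathbb E T=\sum_m\mu_m^{-1},\qquad \sigma^2=\operatorname{Var}T=\sum_m\mu_m^{-2}.$$

### A. Packet Management Policies

Under the preemptive policy (P), a packet reaching a busy server replaces the packet in service. Under the blocking policy (B), it is discarded. All servers use the same policy, and neither policy looks at source indices.

For $\pi\in\{\mathrm P,\mathrm B\}$, let $\Delta^\pi(A)$ be the stationary AoI of source 1. Let $W^\pi(A)$ be the first positive generation time of a source 1 packet that is eventually delivered. We write $X\le_{\rm st}Y$ if $\Pr(X>x)\le\Pr(Y>x)$ for all $x$. Expectations may be infinite.

### B. Summary of the Main Results

**Theorem 1.** *For every traffic $A$, every $n$, and all service rates, $W^{\rm P}(A)$ and $W^{\rm B}(A^*)$ have the same law. If $W$ has this law and is independent of $T$, then*
$$\Delta^{\rm P}(A)\ \le_{\rm st}\ W+T\ \le_{\rm st}\ \Delta^{\rm B}(A^*).\tag{1}$$
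*In particular, if $A$ is reversible, then $\Delta^{\rm P}(A)\le_{\rm st}\Delta^{\rm B}(A)$.*

*Proof:* See Sections IV-A to IV-C. ∎

For reversible traffic, Theorem 1 orders all moments, all violation probabilities, and the MGFs at every $s\ge0$. The next theorem shows that the two ends of (1) are always close.

**Theorem 2.** *For every traffic $A$,*
$$\int_0^\infty\big[\Pr(\Delta^{\rm B}(A^*)>x)-\Pr(\Delta^{\rm P}(A)>x)\big]dx\le9\sigma .\tag{2}$$
*Hence $\mathbb E\Delta^{\rm P}(A)\le\mathbb E\Delta^{\rm B}(A^*)\le\mathbb E\Delta^{\rm P}(A)+9\sigma$. For every choice of rates, some traffic makes the integral in (2) at least $\sigma/2$.*

*Proof:* See Section IV-C. ∎

The average AoI is always at least $d$. For $n$ identical servers, the two averages therefore agree within a factor $1+9/\sqrt n$, uniformly over all traffic.

To describe the size of the AoI, let $\theta=2\int f_T(t)^2dt$, where $f_T$ is the density of $T$. Define
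$$L^{\rm P}(x)=\sum_{j:\,c_j=1,\ 0<a_j\le x}(a_{j+1}-a_j),\qquad L^{\rm B}(x)=\sum_{j:\,c_j=1,\ 0<a_j\le x}(a_j-a_{j-1}),$$
and $\Lambda^\pi=\int_0^\infty\mathbb E\,e^{-\theta L^\pi(x)}dx$.

**Theorem 3.** *We have $1/(\sqrt6\,\sigma)\le\theta\le1/\sigma$, and for every traffic $A$,*
$$\tfrac13\Lambda^{\rm P}-\tfrac92\sigma\le\mathbb E\Delta^{\rm P}(A)-d\le\Lambda^{\rm P},\qquad
\tfrac13\Lambda^{\rm B}\le\mathbb E\Delta^{\rm B}(A)-d\le\Lambda^{\rm B}+\tfrac92\sigma .$$

*Proof:* See Section IV-D. ∎

Neither reversibility nor exponential service can be omitted from the last statement of Theorem 1.

**Theorem 4.** *For every $R>0$, the inequality $\mathbb E\Delta^{\rm P}(A)>R\,\mathbb E\Delta^{\rm B}(A)$ occurs in each of the following settings.*

*(a) Any prescribed exponential tandem, with two suitable independent stationary sources.*

*(b) A suitable two-server tandem whose first service law is a mixture of two exponentials and whose second is exponential, with two suitable independent reversible sources.*

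*Proof:* See Section IV-E. ∎

The last result concerns a *tree*. This is a finite network of bufferless exponential servers in which each server has one successor, all routes end at the sink, and each source enters at a fixed server. The average peak AoI is the mean AoI just before the delivery of a typical delivered source 1 packet.

**Theorem 5.** *In a tree with mutually independent stationary sources, not necessarily reversible, source 1 has the same throughput $\nu$ under both policies. Its average peak AoI is at most $1/\nu+d$ under preemption and at least $1/\nu+d$ under blocking, where $d$ is the mean total service time on its route.*

*Proof:* See Section IV-F. ∎

## III. The Backward-Path Technique

### A. Clocks and Walls

Give server $m$ an independent Poisson clock $N_m$ of rate $\mu_m$ on $\mathbb R$. A packet in service departs at the next tick. Almost surely, no two clocks tick together and no clock ticks at a generation time.

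Let $f_m(t)$ be the first tick of $N_m$ strictly after $t$. Put $\Phi_0(t)=t$, $\Phi_m=f_m\circ\Phi_{m-1}$, and $\Phi=\Phi_n$. Of the packets that reach a server between two consecutive ticks, P forwards the last and B forwards the first. Induction on the servers shows that packet $j$ is delivered if and only if
$$\Phi(a_j)<\Phi(a_{j+1})\ \text{ under P},\qquad \Phi(a_{j-1})<\Phi(a_j)\ \text{ under B}.\tag{3}$$
In both cases its delivery time is $\Phi(a_j)$. This constructs the stationary system.

The variables $W^\pi$ are almost surely finite. Indeed, a stationary point process is almost surely either empty or unbounded in both directions. So for some random $\varepsilon>0$, infinitely many source 1 packets after time $0$ have no other arrival within distance $\varepsilon$. Such a packet is delivered if the clocks tick in the order $1,\dots,n$ during the $\varepsilon/2$ time units before it, and again during the $\varepsilon/2$ time units after it. Given $A$, these events are independent and have the same positive probability.

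The event $\Delta(x)<x$ says that a source 1 packet generated after time $0$ has been delivered by time $x$, that is, $\Phi(W^\pi)\le x$. By stationarity,
$$\Delta^\pi\overset{\rm law}{=}\Phi(W^\pi)=W^\pi+D^\pi,\tag{4}$$
where $D^\pi$ is the delay of the packet generated at $W^\pi$. In particular, $\mathbb E\Delta^\pi\ge\mathbb E\Phi(0)=d$.

Let $r_m(t)$ be the last tick of $N_m$ at or before $t$. The *backward path* from $t$ is
$$\beta_n(t)=t,\qquad \beta_{m-1}(t)=r_m(\beta_m(t)),\quad m=n,\dots,1.$$
Write $\beta=\beta_0$. This is a nondecreasing right-continuous step function, and we call its values *walls*.

We have $f_m(u)\le t$ if and only if $u<r_m(t)$. Since different clocks have no common tick, iteration gives
$$\Phi(u)\le t\iff u<\beta(t).\tag{5}$$
Thus $\Phi(u)<\Phi(v)$ if and only if $(u,v]$ contains a wall. By (3), P delivers a packet exactly when the gap after it contains a wall, and B delivers it exactly when the gap before it does.

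**Lemma 1.** *Let $\psi(h)=\Pr(|T-T'|\le h)$. For $y_1\le\dots\le y_{2k}$,*
$$\Pr\Big(\text{no wall in }\bigcup_{i=1}^k(y_{2i-1},y_{2i}]\Big)=\operatorname{Pf}\big[1-\psi(y_j-y_i)\big]_{i<j}.$$
*This probability is invariant under translation and reflection of the endpoints. In particular, an interval of length $h$ contains a wall with probability $\psi(h)$.*

A proof is given in the Appendix.

### B. The First Wall in a Set

Let $I=\bigcup_{k\ge1}(u_k,v_k]$ be a deterministic, locally finite union of intervals with $u_1<v_1\le u_2<\cdots$. Put
$$\tau=\min\{t:\beta(t)\in I\},\qquad \xi_m=\beta_m(\tau),\qquad \xi=(\xi_0,\dots,\xi_n),$$
with the value $\infty$ if $I$ contains no wall. Then $\xi_0$ is the first wall in $I$. Let $K$ be the index of the interval that contains it. The first wall after $u_K$ is $\xi_0$, so (5) gives $\Phi(u_K)=\tau$.

**Lemma 2.** *Given $\tau<\infty$ and $\xi$, the processes $N_m\cap(\xi_m,\infty)$, $1\le m\le n$, are independent Poisson processes of rates $\mu_m$.*

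*Proof:* Fix $m$ and condition on all clocks other than $N_m$. This determines the function $\beta_m$, and
$$\xi_m=\min\{y\in\beta_m(\mathbb R): r_1\circ\dots\circ r_m(y)\in I\}.$$
The condition at $y$ involves $N_m$ only up to time $y$. Hence $\xi_m$ is a stopping time of $N_m$, bounded below by $u_1$.

The whole path $\xi$ is known at this stopping time. For $l<m$ we have $\xi_l=r_{l+1}\circ\dots\circ r_m(\xi_m)$. For $l>m$ we have $\xi_l=\beta_l(\tau)$, where $\tau=\min\{t:\beta_m(t)=\xi_m\}$.

By the strong Markov property, $(N_m-\xi_m)\cap(0,\infty)$ is Poisson and is independent of $\xi$ and the other clocks jointly. This holds for every $m$, which proves the claim. ∎

The next estimate is uniform in $I$. This is why the bound in Theorem 2 does not depend on the traffic.

**Lemma 3.** *If $\tau<\infty$ almost surely, then $\Gamma:=\mathbb E[\Phi(\xi_0)-\tau]\le\frac92\sigma$.*

*Proof:* By (5), $\{t:\beta(t)=\xi_0\}=[\tau,\Phi(\xi_0))$. Therefore $\Gamma=\int\Pr(\beta(t)=\xi_0)\,dt$.

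Fix $t$, and put $b_m=\beta_m(t)$ and $e_m=b_m-b_{m-1}$. Reading the clocks backward, in the order $n,\dots,1$, shows that the $e_m$ are independent exponentials of rates $\mu_m$. It also shows that, given $b$, the *left parts* $N_m\cap(-\infty,b_{m-1})$ and the *right parts* $N_m\cap(b_m,\infty)$ are $2n$ independent Poisson processes.

*1) Left parts:* A backward path with $\beta_m(s)\in[b_{m-1},b_m]$ merges with $b$. Hence $\beta(s)<b_0$ if and only if $\beta_m(s)<b_{m-1}$ for all $m\ge1$.

Let $Q(y_0,\dots,y_{n-1})$ be the probability that there is no $s$ with $\beta(s)\in I$ and $\beta_m(s)<y_{m-1}$ for all $m\ge1$. This event involves only the sets $N_m\cap(-\infty,y_{m-1})$, and $Q$ is nonincreasing in each coordinate. It follows that
$$\Pr(\beta(t)=\xi_0\mid b)=\mathbf 1\{b_0\in I\}\,Q(b_0,\dots,b_{n-1}).$$
Integrating over $t$ and substituting $y=b_0$ gives $\Gamma=\mathbb E\,w(e)$, where
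$$w(e)=\int_Iq_e(y)\,dy,\qquad q_e(y)=Q(y,\,y+e_1,\dots,\,y+e_1+\dots+e_{n-1}).$$

If one coordinate of $e$ increases by $\delta$, the new integrand lies between $q_e(y+\delta)$ and $q_e(y)$. The function $q_e$ is nonincreasing with values in $[0,1]$, so $\int_{\mathbb R}[q_e(y)-q_e(y+\delta)]dy\le\delta$. Thus $w$ is either identically infinite, or finite and 1-Lipschitz in each coordinate.

*2) Right parts:* For $h>0$, the event $\beta(t+h)>\beta(t)$ says that each $N_m$ ticks in $(b_m,\beta_m(t+h)]$. It involves only the right parts. Its conditional probability given $b$ is a function $p(e)$ that does not depend on $t$.

Reflecting time turns backward paths into forward paths through the servers in reverse order. This leaves the law of $T$ unchanged, so Lemma 1 gives $\mathbb E\,p(e)=\psi(h)$.

*3) Combination:* The left and right parts are conditionally independent, so
$$\mathbb E[w(e)p(e)]=\int\Pr\big(\beta(t)=\xi_0<\beta(t+h)\big)dt=\mathbb E\min\{h,\Phi(\xi_0)-\tau\}\le h.$$
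In particular, $w$ is finite.

The Efron–Stein inequality [16] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. It gives $\operatorname{Var}w(e)\le\sum_m\operatorname{Var}e_m=\sigma^2$. Also, $\operatorname{Var}p(e)\le\psi(h)(1-\psi(h))$. By the Cauchy–Schwarz inequality,
$$\Gamma\,\psi(h)\le h+\sigma\sqrt{\psi(h)(1-\psi(h))}.$$
Take $h=\sqrt6\,\sigma$. Chebyshev's inequality gives $\psi(h)\ge2/3$, so $\Gamma\le(\tfrac32\sqrt6+\tfrac1{\sqrt2})\sigma<\tfrac92\sigma$. ∎

**Lemma 4.** *If $I$ is bounded and has total length $|I|$, then*
$$1-\theta|I|\le\Pr(\text{no wall in }I)\le e^{-\theta|I|}.$$

*Proof:* The density of $T-T'$ is continuous. By the Cauchy–Schwarz inequality, it attains its maximum $\theta/2$ at $0$. Hence $\psi(h)\le\theta h$, and $\psi(h)/h\to\theta$ as $h\downarrow0$. The union bound gives the first inequality.

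Let $J$ be an interval to the right of $I$, and condition on $\tau<\infty$ and on $\xi$. A backward path ending in $J$ never merges with $\xi$, so it uses only the sets $N_m\cap(\xi_m,\infty)$. Replace each $N_m\cap(-\infty,\xi_m]$ by a fresh Poisson process. This preserves every wall in $J$, and by Lemma 2 the resulting clocks have their unconditioned law.

Thus the events "a wall in $I$" and "a wall in $J$" have nonpositive covariance, and so do their complements. Now cut $I$ into intervals of lengths $h_i$ and apply this repeatedly. We obtain $\Pr(\text{no wall in }I)\le\prod_i(1-\psi(h_i))$. Letting the mesh tend to zero proves the second inequality. ∎

## IV. AoI Analysis Using Backward Paths

### A. Preemptive Policy

Condition on the traffic. Let $I$ consist of the gaps $(a_j,a_{j+1}]$ with $j\ge1$ and $c_j=1$. Then $W^{\rm P}=u_K$ and
$$D^{\rm P}=\tau-u_K=S_1+\dots+S_n,\qquad S_m=\Phi_m(u_K)-\Phi_{m-1}(u_K).$$

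*1) One server at a time:* Fix $k$ and $m$, and condition on all clocks other than $N_m$. This determines $u=\Phi_{m-1}(u_k)$, $v=\Phi_{m-1}(v_k)$, and the nondecreasing map $F=f_n\circ\dots\circ f_{m+1}$, which is the identity if $m=n$. Condition also on $N_m$ outside $(u,v]$, which determines $f_m(v)$.

The event $K=k$ holds if and only if $N_m$ has a first tick $u+S$ in $(u,v]$ and

- (i) $F(u+S)<F(f_m(v))$;
- (ii) $F(\Phi_m(u_l))=F(\Phi_m(v_l))$ for all $l<k$.

For $l<k$ we have $\Phi_{m-1}(u_l)\le\Phi_{m-1}(v_l)\le u$. So each of $\Phi_m(u_l)$ and $\Phi_m(v_l)$ is either a known tick at or before $u$, or equals $u+S$. Each condition in (ii) is therefore either free of $S$, or has the form $F(z)=F(u+S)$ with a known $z\le u$.

All these conditions remain true when $S$ decreases. Given $K=k$, the variable $S_m=S$ is thus an exponential of rate $\mu_m$ conditioned to lie in an initial interval. It is stochastically no larger than an unconditioned one.

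*2) The total delay:* The variables $S_1,\dots,S_{m-1}$ are functions of $K$ and $N_1,\dots,N_{m-1}$. Induction on $m$ now shows that $D^{\rm P}\le_{\rm st}T$, conditionally on the traffic and $K$. These determine $W^{\rm P}$. With $T$ independent of $W^{\rm P}$, (4) yields
$$\Delta^{\rm P}\le_{\rm st}W^{\rm P}+T.\tag{6}$$

The argument used no special property of $I$. Since $\xi_0>u_K$, every $I$ with $\tau<\infty$ almost surely satisfies
$$\mathbb E[\tau-\xi_0]\le\mathbb E[\tau-u_K]\le d.\tag{7}$$

### B. Blocking Policy

*1) Paths that start behind the first wall:* Take any $I$ with $\tau<\infty$ almost surely, and let $v\ge\xi_0$ be a function of $\xi$. The clock $N_m$ has no tick in $(\xi_{m-1},\xi_m]$. Induction on $m$ therefore gives $\Phi_m(v)\ge\xi_m$ and
$$\Phi_m(v)=f_m\big(\max\{\Phi_{m-1}(v),\xi_m\}\big)=\max\{\Phi_{m-1}(v),\xi_m\}+X_m .$$
By Lemma 2, the $X_m$ are independent exponentials of rates $\mu_m$, independent of $\xi$. Solving the recursion gives
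$$\Phi(v)-v=\max\Big\{\sum_{l=1}^nX_l,\ \max_{1\le m\le n}\Big(\xi_m-v+\sum_{l=m}^nX_l\Big)\Big\}.\tag{8}$$

Given $\xi$, this variable is stochastically at least $T$ and is stochastically nonincreasing in $v$. Since $v_K\ge\xi_0$,
$$d\le\mathbb E[\Phi(v_K)-v_K]\le\mathbb E[\Phi(\xi_0)-\xi_0].\tag{9}$$

*2) The AoI:* Condition on the traffic. Let $I$ consist of the gaps $(a_{j-1},a_j]$ with $j\ge1$ and $c_j=1$. Then $W^{\rm B}=v_K$ is a function of $\xi$, and $D^{\rm B}=\Phi(v_K)-v_K$. With $T$ independent of $W^{\rm B}$, (4) and (8) give
$$\Delta^{\rm B}\ge_{\rm st}W^{\rm B}+T.\tag{10}$$

### C. Comparison of the Policies

*1) Proof of Theorem 1:* Fix $x>0$. We have $W^{\rm P}(A)>x$ exactly when no wall lies in any gap $(a_j,a_{j+1}]$ with $c_j=1$ and $0<a_j\le x$.

The traffic $A'=\{(x-a_j,c_j)\}$ has the law of $A^*$. We have $W^{\rm B}(A')>x$ exactly when no wall lies in any gap $(x-a_{j+1},x-a_j]$ with $c_j=1$ and $0\le a_j<x$.

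Almost surely no $a_j$ equals $0$ or $x$, so the two sets of endpoints are mirror images. By Lemma 1, the two events have the same probability given $A$. Hence $W^{\rm P}(A)$ and $W^{\rm B}(A^*)$ have the same law. Applying (6) to $A$ and (10) to $A^*$ gives (1). ∎

*2) Proof of Theorem 2:* For any $I$ with $\tau<\infty$ almost surely, (7) and (9) form the chain
$$\mathbb E[\tau-\xi_0]\le\mathbb E[\tau-u_K]\le d\le\mathbb E[\Phi(v_K)-v_K]\le\mathbb E[\Phi(\xi_0)-\xi_0].$$
By Lemma 3, its ends differ by $\Gamma\le\frac92\sigma$. Apply this to the two sets $I$ used above and average over the traffic. For every traffic we obtain
$$d-\tfrac92\sigma\le\mathbb ED^{\rm P}\le d\le\mathbb ED^{\rm B}\le d+\tfrac92\sigma.\tag{11}$$

By (4) and Fubini's theorem,
$$\int_0^\infty[\Pr(\Delta^\pi>x)-\Pr(W^\pi>x)]\,dx=\mathbb ED^\pi,$$
even when $\mathbb EW^\pi=\infty$. By Theorem 1, the integral in (2) therefore equals $\mathbb ED^{\rm B}(A^*)-\mathbb ED^{\rm P}(A)$. This is at most $9\sigma$ by (11).

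For the last claim, take a single periodic source of period $\varepsilon$. Under P we have $I=(a_1,\infty)$ and $\tau=\Phi(a_1)$, so $\mathbb E\Delta^{\rm P}=\mathbb Ea_1+d$. Also $W^{\rm P}\ge\xi_0-\varepsilon$, and by Lemma 1, $\xi_0-a_1$ has the law of $|T-T'|$. By (1), the integral in (2) is at least $\mathbb E|T-T'|-\varepsilon$.

The variable $Y=T-T'$ is a sum of independent Laplace variables, so $\mathbb EY^4\le6(\mathbb EY^2)^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sigma/\sqrt3 .$$
Choosing $\varepsilon$ small completes the proof. ∎

### D. Average AoI for General Traffic

We prove Theorem 3. The variable $|T-T'|$ has second moment $2\sigma^2$. Its density is at most $\theta$, so $2\sigma^2\ge1/(3\theta^2)$. By Lemmas 1 and 4, its tail is at most $e^{-\theta h}$, so $2\sigma^2\le2/\theta^2$. This proves the bounds on $\theta$.

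Fix a policy and drop the superscript. Given $A$, the event $W>x$ says that a set of length $L(x)$ contains no wall. Define
$$Z(y)=\int_0^\infty\mathbb E\big(1-\theta L(x)/y\big)^+dx .$$
Lemma 4 gives $Z(1)\le\mathbb EW\le\Lambda$.

For a positive integer $k$, stationarity shows that $L(kx)$ is a sum of $k$ variables, each distributed as $L(x)$. By convexity,
$$\mathbb E(1-\theta L(kx)/k)^+\le\mathbb E(1-\theta L(x))^+ .$$
Hence $Z(k)\le kZ(1)$. As $Z$ is nondecreasing, $Z(y)\le(y+1)Z(1)$ for all $y>0$.

The identity $e^{-z}=\int_0^\infty(1-z/y)^+\,ye^{-y}dy$ for $z\ge0$ now gives
$$\Lambda=\int_0^\infty Z(y)\,ye^{-y}dy\le3Z(1).$$
Thus $\Lambda/3\le\mathbb EW\le\Lambda$, and Theorem 3 follows from (4) and (11). ∎

### E. Systems in Which Blocking Is Better

*1) Proof of Theorem 4(a):* Let $k\ge8$ be an integer and put $\ell=1/k$.

- Source 2 has period $1$ and sends packets at the offsets $0,\ell^2,2\ell^2,\dots,\ell$.
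- Source 1 is scheduled to send one packet per time unit, but every $k$th packet is sent $2\ell$ early.

Shift the two patterns independently and uniformly over their periods. Let $\phi$ be the offset of the regular source 1 packets within the period of source 2. It is uniform on $(0,1)$.

If $\phi<\ell$, the gap after a regular packet is at most $\ell^2$, and the gap after an early packet is at most $2\ell$. So $L^{\rm P}$ grows by at most $3\ell$ in $k$ time units, and $L^{\rm P}(k^2)\le3$. Therefore
$$\Lambda^{\rm P}\ge\ell\,k^2e^{-3\theta}=k\,e^{-3\theta}.$$

If $\phi<2\ell$, the gap before an early packet is at least $1-4\ell\ge\frac12$, so $L^{\rm B}(x)\ge\frac12\lfloor x/k\rfloor$. If $\phi>2\ell$, the gap before a regular packet is $\phi-\ell$, so $L^{\rm B}(x)\ge(\phi-\ell)\lfloor x/2\rfloor$. Using $(1-e^{-z})^{-1}\le1+1/z$, we get
$$\Lambda^{\rm B}\le2\ell k\Big(1+\frac2\theta\Big)+\int_{2\ell}^12\Big(1+\frac1{\theta(\phi-\ell)}\Big)d\phi\le4+\frac{4+2\ln k}\theta .$$
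By Theorem 3, $\mathbb E\Delta^{\rm P}=\Omega(k)$ and $\mathbb E\Delta^{\rm B}=O(\ln k)$ as $k\to\infty$. ∎

*2) Proof of Theorem 4(b):* Let $k\ge4$ be an integer.

- At server 1, a service is *fast* (exponential of rate $k^2$) with probability $1/k$, and otherwise *slow* (exponential of rate $1$). Server 2 has rate $1$.
- Source 1 is Poisson of rate $k$.
- Source 2 has period $1/k$ and an independent uniform phase. It sends $k+1$ packets with spacing $1/(2k^2)$ across the first half of each period, and is silent in the second half.

Both sources are reversible. Condition on the phase.

Under P, consider a typical source 1 packet at time $0$. Another packet arrives within $1/k$ time units. So the packet passes server 1 only if its service time there is at most $1/k$, which has probability at most $2/k$.

In each full period after time $0$, each of the first $k$ packets of source 2 passes server 1 with probability at least
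$$k^{-1}(1-e^{-1/2})\,e^{-1/(2k)}\ge1/(3k),$$
and these events are independent. Each period thus produces such a departure with probability at least $1-e^{-1/3}>1/4$. The first period that does so ends at a time of mean at most $5/k$. Our packet is delivered only if its service time at server 2 is shorter than that time, which has probability at most $5/k$.

The two requirements are independent, so source 1 has throughput at most $10/k$. Hence $\Pr(\Delta^{\rm P}\le x)\le10x/k$, and $\mathbb E\Delta^{\rm P}\ge k/20$.

Under B, realize server 1 with a clock of rate $1$. A slow service ends at the next tick. A fast service ends at the next tick or after an independent exponential time of rate $k^2-1$, whichever comes first. Every tick empties the server. In a window $(t,t+5]$, consider the following events.

- The clock of server 1 ticks exactly once in $(t,t+1]$, and does so in the third quarter of a period of source 2. Its next tick is in $(t+3,t+4]$.
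- After the first of these ticks, the next source 1 packet arrives within $1/(4k)$ and draws a slow service.
- The clock of server 2 ticks in $(t+2,t+3]$ and in $(t+4,t+5]$.

If all three occur, this source 1 packet finds both servers idle and is delivered by $t+5$. Their joint probability is at least a constant $c>0$ that does not depend on $k$ or the phase, and disjoint windows are independent. Hence $\Pr(\Delta^{\rm B}>5i)\le(1-c)^i$ and $\mathbb E\Delta^{\rm B}\le5/c$. Taking $k$ large proves the claim. ∎

### F. Peak AoI in Trees

We prove Theorem 5. Number the servers on the route of source 1 as $1,\dots,n$. Let $C_m$ be the arrival epochs of all other traffic that joins the route at server $m$.

The departure epochs of a server depend only on its arrival epochs and its clock, so the $C_m$ do not depend on the policy. They are stationary. Because the network is a tree, the $C_m$, source 1, and the clocks $N_1,\dots,N_n$ are mutually independent.

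Follow a typical source 1 packet under P, and let $G_0$ be the gap to the next source 1 packet. Suppose our packet reaches server $m$ at a time $G_{m-1}$ ahead of the next arrival along the route. Let $R_m$ be the time until the next point of $C_m$, which may be infinite. The packet survives if and only if its service time $X_m$ satisfies
$$X_m<\min\{G_{m-1},R_m\}.\tag{12}$$
In that case, the gap to the next departure is
$$G_m=\min\{G_{m-1},R_m\}-X_m+X_m',\tag{13}$$
where $X_m'$ is the time from the next arrival to the following tick. By stationarity and memorylessness, $G_0$ and all the $R_m$, $X_m$, $X_m'$ may be taken independent, with $X_m$ and $X_m'$ exponential of rate $\mu_m$.

Under B, measure $G_{m-1}$ and $R_m$ backward in time. Let $X_m$ be the time from the previous arrival at server $m$ to the following tick, and let $X'_m$ be the packet's own service time. The packet is admitted if and only if (12) holds, and the gap to the previous departure is then (13).

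The input variables have the same joint law as under P. Indeed, in a stationary point process the gaps on the two sides of a typical point have the same law, and so do the forward and backward recurrence times. The delivery probabilities, and hence the throughputs, therefore agree.

A delivered packet has delay $\sum X_m$ under P and $\sum X_m'$ under B. The event that (12) holds for all $m$ is decreasing in $(X_m)$ and increasing in $(X'_m)$. Harris's inequality [16] states that increasing functions of independent variables are nonnegatively correlated. Apply it to each of the two vectors with the remaining variables fixed. The mean delay given delivery is then at most $d$ under P and at least $d$ under B.

A peak equals this delay plus the gap between the generation times of two consecutive delivered source 1 packets. There are almost surely infinitely many deliveries, by the argument of Section III-A applied to packets that are also isolated from the $C_m$. The mean gap is therefore $1/\nu$, which proves Theorem 5. ∎

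## V. Validations and Numerical Results

For $n=2$ and Poisson sources of total rate $\lambda$, the quotient of the two MGFs in [1] simplifies to
$$\frac{M^{\rm B}(s)}{M^{\rm P}(s)}=\prod_{m=1}^2\Big(\frac{\mu_m}{\lambda+\mu_m}+\frac{\lambda}{\lambda+\mu_m}\cdot\frac{\mu_m}{\mu_m-s}\Big).$$
This is the MGF of a nonnegative variable whose mean is at most $d\le\sqrt2\,\sigma$, in agreement with Theorems 1 and 2. The two-server peak AoI formulas of [5] agree with Theorem 5.

For a non-Poisson illustration, take one server of rate $1$ and two synchronized sources of period $1$. Source 2 sends a time $r\in(0,1)$ after source 1, so reversal replaces $r$ by $1-r$. Source 1 packets are delivered independently, with probability $1-e^{-r}$ under P and $1-e^{-(1-r)}$ under B. Equation (4) gives
$$\mathbb E\Delta^{\rm P}=\frac1{1-e^{-r}}+\frac12-\frac r{e^r-1},\qquad \mathbb E\Delta^{\rm B}=\frac1{1-e^{-(1-r)}}+\frac12 .$$

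| $r$ | $\mathbb E\Delta^{\rm P}(A)$ | $\mathbb E\Delta^{\rm B}(A^*)$ | $\mathbb E\Delta^{\rm B}(A)$ |
|---|---|---|---|
| 0.1 | 10.06 | 11.01 | 2.19 |
| 0.5 | 2.27 | 3.04 | 3.04 |
| 0.9 | 1.57 | 2.19 | 11.01 |

With the same traffic, either policy can be far better than the other. When blocking is fed the reversed traffic, its average AoI lies slightly above that of preemption in every row.

## VI. Conclusions

In a bufferless exponential tandem with stationary traffic, preemption gives each source a stochastically no larger AoI than blocking does with the reversed traffic, and the averages differ by at most $9\sigma$. The advantage of preemption observed in [1] therefore extends to any number of exponential servers and all reversible traffic. It can fail by any factor without reversibility or without exponential service. We have not optimized the constants. For trees, we have compared only the throughput and the average peak AoI, and the comparison of the AoI distributions remains open.

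## Appendix: Proof of Lemma 1

We first use the determinant argument of Karlin and McGregor [15]. Let $H:\mathbb R^k\to\mathbb R$ be bounded, measurable, and antisymmetric, and let $T_1,\dots,T_k$ be independent copies of $T$. We claim that
$$\mathbb EH(\Phi(y_1),\dots,\Phi(y_k))=\mathbb EH(y_1+T_1,\dots,y_k+T_k).\tag{14}$$

Both sides are antisymmetric in $y$. It therefore suffices to treat one server, of rate $\mu$, with $y_1<\dots<y_k$, and then to iterate.

The function $H$ vanishes when two of its arguments coincide. So the left side is the integral of $H(z)\mu^ke^{-\mu\sum(z_i-y_i)}$ over
$$y_1<z_1\le y_2<z_2\le\dots\le y_k<z_k.\tag{15}$$
By antisymmetry, the right side is the integral over $z_1<\dots<z_k$ of the same function multiplied by $\det[\mathbf 1\{z_j>y_i\}]$. Subtracting from each row the next one shows that this determinant is the indicator of (15). This proves (14).

Now let $H_0(z)=\operatorname{Pf}[1-\operatorname{sgn}(z_j-z_i)]_{1\le i<j\le2k}$, with $\operatorname{sgn}0=0$. For $z_1\le\dots\le z_{2k}$, the matrix is block diagonal. It has one block for each group of equal coordinates, and each block has ones above its diagonal. Its Pfaffian is $1$ if all groups have even size and $0$ otherwise. Thus, for ordered $z$,
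$$H_0(z)=\prod_{i=1}^k\mathbf 1\{z_{2i-1}=z_{2i}\}.$$
By (5), the probability in Lemma 1 equals $\mathbb EH_0(\Phi(y_1),\dots,\Phi(y_{2k}))$.

Expanding the Pfaffian of a sum writes $H_0$ as a linear combination of the functions $\operatorname{Pf}[\operatorname{sgn}(z_j-z_i)]_{i,j\in S}$, where $S$ ranges over index sets of even size. Each of these is antisymmetric in its own variables. By (14), we may replace each $\Phi(y_i)$ by $y_i+T_i$.

Each monomial of the Pfaffian then has independent factors, and $\mathbb E\operatorname{sgn}(h+T'-T)=\psi(h)$ for $h\ge0$. This gives the formula.

Its entries depend only on the distances between the endpoints. The sign of each monomial is determined by the number of crossings of its matching, which is unchanged when the order of the indices is reversed. This proves the invariance. ∎
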